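# A RESTRICTED INEXACT NEWTON-TYPE METHOD FOR GENERALIZED EQUATIONS: SHARP CRITERIA AND CONVERGENCE BEYOND METRIC REGULARITY

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze the restricted inexact Newton-type method for $0\in f(x)+F(x)$ in Banach spaces. Each step of this method is at most $\eta$ times as long as the shortest step that passes the residual test. Assume that one partial linearization is metrically regular with constant $\kappa$ on sufficiently large balls, and that the residual mappings satisfy a size condition and a Lipschitz condition. We prove semilocal convergence of every generated sequence, for all forcing terms $\theta_k\in[0,1)$ with $\sum(1-\theta_k)=\infty$. For the usual relative residual test, the criterion is $(\eta+1)\kappa\varepsilon<1$ if the derivative of $f$ oscillates by at most $\varepsilon$. If the derivative is $\ell$-Lipschitz and the linearization is taken at $x_0$, the criterion is
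$$\kappa^2\ell\, d(0,f(x_0)+F(x_0))\le \frac{4}{\eta\big(\eta+4+\sqrt{\eta^2+8\eta}\big)} .$$
Neither criterion can be relaxed. For a uniformly continuous derivative, a lower semicontinuous residual and adaptive forcing terms, we then replace metric regularity by a condition on the sublevel sets of the residual. This condition holds near every solution of a finite-dimensional semialgebraic problem.

*Mathematics subject classification:* 47H04, 49J53, 65J15, 65K10.

*Key words:* Generalized equation, Restricted inexact Newton-type method, Forcing term, Kantorovich constant, Kurdyka–Łojasiewicz inequality.

## 1. Introduction

Throughout, $X$ and $Y$ are Banach spaces, $f:X\to Y$ is Fréchet differentiable with derivative $\mathcal Df$, and $F:X\rightrightarrows Y$ has closed graph. Our subject is the generalized equation
$$0\in G(x):=f(x)+F(x). \tag{1.1}$$
This model, due to Robinson [25], covers equations, systems of inequalities and variational inequalities. We write
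$$\mathcal W_x(u):=f(x)+\mathcal Df(x)(u-x)+F(u),\qquad r(x):=d(0,G(x)),\qquad r_k:=r(x_k).$$

Newton's method for (1.1) solves $0\in\mathcal W_{x_k}(x_{k+1})$; see [13]. Extending the inexact method of Dembo, Eisenstat and Steihaug [12], Dontchev and Rockafellar [15] allowed any step from the set
$$\Lambda_k:=\{s\in X:\ \mathcal W_{x_k}(x_k+s)\cap\mathcal R_k(x_k+s)\ne\emptyset\},$$
where the residual mapping $\mathcal R_k:X\rightrightarrows Y$ may depend on $x_k$. The basic example is the relative residual test
$$\mathcal R_k\equiv\mathbb B(0,\theta_kr_k),\qquad \theta_k\in[0,1). \tag{1.2}$$
Under metric regularity, the local theory in [11, 15] yields one convergent sequence. To control all sequences, Rashid [24] restricted the step length, in the way used for Gauss–Newton methods in [9, 22].

**Algorithm 1.1** (Restricted inexact Newton-type method [24]).

- *Step 1.* Choose $\eta\ge1$ and $x_0\in X$, and set $k:=0$.
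- *Step 2.* Stop if $0\in\Lambda_k$.
- *Step 3.* Select a *restricted step*, that is, $s_k\in\Lambda_k$ with $\|s_k\|\le\eta\,d(0,\Lambda_k)$.
- *Step 4.* Set $x_{k+1}:=x_k+s_k$, increase $k$ by one and return to Step 2.

The main theorem of [24] asserts semilocal linear convergence when
$$(4\eta+1)\kappa\varepsilon<1-\kappa\mu. \tag{1.3}$$
Here $\kappa$ is a regularity constant, $\varepsilon$ bounds the oscillation of $\mathcal Df$, and $\mu$ is a Lipschitz-like constant of the residual mapping. A second theorem there treats Lipschitz derivatives.

For exact steps, Kantorovich-type theorems for (1.1) appear in [1, 10, 17], and a semilocal theorem for the semismooth* Newton method appears in [26]. For equations and unrestricted inexact steps, Ferreira and Svaiter [18] admit a forcing term $\theta$ when the Kantorovich quantity is below $\frac12\big(\frac{1-\theta}{1+\theta}\big)^2$. This bound vanishes as $\theta\to1$. For equations, least-norm steps under (1.2) were used by Hanke [20], and damped least-norm steps by Polyak and Tremba [23]. Without metric regularity, related methods have been studied under error bounds [2, 19, 21] and Łojasiewicz-type inequalities [2, 8].

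We prove three things about Algorithm 1.1.

1. **Large forcing terms cost nothing in the criteria.** Under metric regularity, and for the admissible residual mappings of Definition 2.2, Theorems 3.1 and 3.2 need only $\sum(1-\theta_k)=\infty$. With the parameters corresponding to [24], the factor $4\eta+1$ in (1.3) becomes $2\eta+1$, and the Kantorovich constant grows at least fortyfold. For (1.2) with $\eta=1$, the constant is the classical $1/2$ for all such forcing terms.
2. **The criteria are sharp.** For (1.2), Theorem 3.3 shows this for every $\eta$ and every constant forcing term. It also covers other residual mappings, under the restrictions stated there.
3. **Metric regularity can be replaced by a much weaker condition.** If $\mathcal Df$ is uniformly continuous and $r$ is lower semicontinuous, adaptive forcing terms give convergence under a condition on the sublevel sets of $r$ (Theorem 3.4). No inequality like (1.3) is required. For finite-dimensional semialgebraic problems the condition holds near every solution (Corollary 3.2).

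Our hypotheses on $\mathcal R_k$ differ from those printed in [24]. Remark 2.2 explains why a change is needed.

Section 2 collects definitions and lemmas, and Section 3 contains the convergence theorems. Section 4 gives an application and examples, and Section 5 concludes.

## 2. Notations and Preliminary Results

The closed ball with center $x$ and radius $\rho$ is $\mathbb B(x,\rho)$. For sets $A$ and $C$ we put
$$d(x,A):=\inf_{a\in A}\|x-a\|,\qquad e(C,A):=\sup_{c\in C}d(c,A),\qquad \operatorname{gap}(C,A):=\inf_{c\in C}d(c,A),$$
with $\inf\emptyset=\infty$. The linearization error $E(x,u):=f(u)-f(x)-\mathcal Df(x)(u-x)$ satisfies
$$G(u)=\mathcal W_x(u)+E(x,u). \tag{2.1}$$
The graph of $G$ is closed. Hence $x_k\to x^*$ and $r_k\to0$ imply that $x^*$ solves (1.1). The function $r$ is lower semicontinuous if, for instance, $\dim Y<\infty$ or $F$ is constant.

**Definition 2.1.** A mapping $T:X\rightrightarrows Y$ is *metrically regular on $U\times V$ with constant $\kappa>0$* if $d(x,T^{-1}(y))\le\kappa\,d(y,T(x))$ for all $x\in U$ and $y\in V$.

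**Definition 2.2.** Fix $\gamma\ge1$, $\mu\ge 0$, $\sigma\ge0$ and $p\in\{1,2\}$. Let $x\in U\subseteq X$ with $r(x)<\infty$. A mapping $\mathcal R:X\rightrightarrows Y$ is *$p$-admissible at $x$ on $U$ with forcing term $\theta\in[0,1)$* if the following hold.

- **(R1)** $\|w\|\le\theta r(x)+\frac\sigma p\|u-x\|^p$ for all $u\in U$ and $w\in\mathcal R(u)$.
- **(R2)** There are nonempty closed sets $Q(u)\subseteq\mathcal R(u)$, $u\in U$, such that $e(Q(u),Q(u'))\le\mu\|u-u'\|$ on $U$ and $\operatorname{gap}(G(x),Q(x))\le\gamma(1-\theta)r(x)$.

**Remark 2.1.** The test (1.2) is admissible with $\gamma=1$ and $\mu=\sigma=0$. More generally, if $\mathcal R$ satisfies (R1) and its values contain $\mathbb B(0,\theta r(x))$, then it is admissible with $\gamma=1$ and $\mu=0$, whether or not it is continuous. A $\mu$-Lipschitz mapping with nonempty closed values that satisfies (R1) is admissible with any $\gamma\ge(1+\theta)/(1-\theta)$.

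**Remark 2.2.** The size condition in [24, (3.15)] is $d(\bar y,\mathcal R_k(\bar x))\le\varepsilon\|x_k-\bar x\|$. It does not force the limit to be a solution. Take $X=\mathbb R^2$ with the $\ell_1$-norm, $f(\xi,z)=\xi$, $F\equiv\{0\}$, $\bar x=0$, $\bar y=0$, and $\mathcal R_k\equiv\{\varepsilon(\xi_k+z_k)\}$, where $x_k=(\xi_k,z_k)$. The size condition holds, and so does (1.3) for small $\varepsilon$ and $\mu$. The inclusion [24, (3.16)] holds along the iterates. However, least-norm steps from $(0,z)$ with $z\neq0$ converge to $(\varepsilon z/(1-\varepsilon),z)$, which is not a solution. Condition (R1) excludes this behavior.

**Lemma 2.1.** *Let $x_k$ be an interior point of $U$, and let $\mathcal R_k$ be $p$-admissible at $x_k$ on $U$ with forcing term $\theta_k$. Then $0\in\Lambda_k$ if and only if $r_k=0$. If $r_k>0$, and either $\theta_k=0$ or $r$ is lower semicontinuous, then $d(0,\Lambda_k)>0$.*

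*Proof.* If $0\in\Lambda_k$, then (R1) gives $r_k\le\theta_kr_k$, so $r_k=0$. If $r_k=0$, then $\mathcal R_k(x_k)=\{0\}\subseteq G(x_k)$.

Now let $s^j\in\Lambda_k$ tend to $0$. By (2.1) and (R1), $r(x_k+s^j)\le\theta_kr_k+o(1)$. This gives $r_k=0$, by lower semicontinuity or, when $\theta_k=0$, by closedness of the graph. ∎

In the two cases of the lemma, Step 3 can therefore be carried out whenever $\eta>1$ and $\Lambda_k\ne\emptyset$. For $\eta=1$ the distance must be attained.

A *run* is a generated sequence that is infinite or stops in Step 2. A run that stops is extended as a constant sequence.

**Definition 2.3.** Let $\varphi:[0,\infty)\to[0,\infty)$ be continuous, concave and strictly increasing, with $\varphi(0)=0$. We call $G$ *level-regular on $U$ up to $\bar r$ with gauge $\varphi$* if
$$d\big(x,\{u:r(u)\le t\}\big)\le\varphi(r(x))-\varphi(t)\quad\text{whenever }x\in U\text{ and }0<t<r(x)\le\bar r. \tag{2.2}$$

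This is the sublevel-set form of the Kurdyka–Łojasiewicz inequality, studied by Bolte, Daniilidis, Ley and Mazet [7]. Part (ii) below rests on their connection between the two forms.

**Lemma 2.2.** *(i) If $G$ is metrically regular on $U\times\mathbb B(0,\bar r)$ with constant $\kappa$, then (2.2) holds with $\varphi(t)=\kappa t$.*

*(ii) Let $X$ and $Y$ be Euclidean spaces, let $G$ have a semialgebraic graph, and let $\bar x$ solve (1.1). Then (2.2) holds on a neighborhood of $\bar x$ with $\varphi(t)=\kappa t^q$, for some $\bar r,\kappa>0$ and $q\in(0,1]$.*

*Proof.* (i) For $y\in G(x)$ we have $d(x,G^{-1}(ty/\|y\|))\le\kappa(\|y\|-t)$. Let $\|y\|\to r(x)$.

(ii) The function $r$ is proper, lower semicontinuous and semialgebraic. By the nonsmooth Łojasiewicz inequality [5, 6], there are $\bar\rho,\bar r>0$ and $\varphi(t)=\kappa t^q$ with $q\in(0,1]$ such that
$$\varphi'(r(z))\,d(0,\partial r(z))\ge1\quad\text{if }\|z-\bar x\|\le2\bar\rho\text{ and }0<r(z)\le\bar r.$$
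Here $\partial$ is the limiting subdifferential. Decrease $\bar r$ so that $\varphi(\bar r)<\bar\rho$.

Suppose that (2.2) fails at some $x\in\mathbb B(\bar x,\bar\rho)$, and put $D:=\varphi(r(x))-\varphi(t)$. Choose $D'\in(D,\bar\rho)$ smaller than the left side of (2.2). Apply Ekeland's principle to $g:=\max\{\varphi\circ r-\varphi(t),0\}$. It gives a point $z$ with $\|z-x\|\le D'$ and $g(z)\le D$ that minimizes $g+(D/D')\|\cdot-z\|$.

Then $t<r(z)\le\bar r$, and lower semicontinuity gives $g=\varphi\circ r-\varphi(t)$ near $z$. The sum and chain rules yield $\varphi'(r(z))\,d(0,\partial r(z))\le D/D'<1$, a contradiction. ∎

The last lemma is a version of the coincidence theorems in [4, 14]. We include a proof because the exact constant matters.

**Lemma 2.3.** *Let $U=\mathbb B(\bar x,\rho)$. Let $T$ have closed graph and be metrically regular on $U\times V$ with constant $\kappa$. Let $P(u)\subseteq V$, $u\in U$, be nonempty closed sets with $e(P(u),P(u'))\le m\|u-u'\|$, where $\kappa m<1$. If*
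$$D:=\frac{\operatorname{gap}(T(z),P(z))}{1/\kappa-m}<\rho-\|z-\bar x\|,$$
*then $d\big(z,\{u\in U:T(u)\cap P(u)\ne\emptyset\}\big)\le D$.*

*Proof.* Take $g>\operatorname{gap}(T(z),P(z))$ and $\lambda\in(\kappa m,1)$ with $\kappa g/(1-\lambda)<\rho-\|z-\bar x\|$. Put $u_0:=z$ and choose $v_0\in P(u_0)$ with $d(v_0,T(u_0))<g$.

Suppose that $u_j\in U$ and $v_j\in P(u_j)$ satisfy $d(v_j,T(u_j))<g\lambda^j$. Metric regularity gives $u_{j+1}\in T^{-1}(v_j)$ with $\|u_{j+1}-u_j\|<\kappa g\lambda^j$. Summing these bounds shows that $u_{j+1}\in U$. There is then $v_{j+1}\in P(u_{j+1})$ with $\|v_{j+1}-v_j\|<g\lambda^{j+1}$. Since $v_j\in T(u_{j+1})$, the construction continues.

Both sequences are Cauchy. Their limits satisfy $v\in T(u)\cap P(u)$ and $\|u-z\|\le\kappa g/(1-\lambda)$. Finally, let $g$ and $\lambda$ decrease to their lower bounds. ∎

## 3. Convergence Analysis

Put
$$\nu:=\eta\gamma,\qquad \delta_k:=(1-\theta_k)r_k.$$
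In Subsections 3.1 and 3.2, $U:=\mathbb B(\bar x,\rho)$ and we use the following assumptions.

- **(A1)** $\mathcal W_{\bar x}$ is metrically regular on $U\times\mathbb B(0,b)$ with constant $\kappa$.
- **(A2)** $\|\mathcal Df(x)-\mathcal Df(x')\|\le L\|x-x'\|^{p-1}$ for distinct $x,x'\in U$.
- **(A3)** $r_0+2(L+\sigma)\rho^p\le b<\infty$.
- **(A4)** Whenever $x_k\in U$ and $r_k<\infty$, the mapping $\mathcal R_k$ is $p$-admissible at $x_k$ on $U$ with forcing term $\theta_k$.

By (A2), $\|E(x,u)\|\le\frac Lp\|u-x\|^p$ on $U$.

The next lemma bounds the step by a multiple of the demanded decrease $\delta_k$, rather than of $r_k$. This is why the forcing terms drop out of the criteria.

**Lemma 3.1.** *Assume (A1)–(A4). Suppose that $r_k\le r_0$ and that a number $a$ satisfies*
$$0<a\le\frac1\kappa-\mu-\|\mathcal Df(x_k)-\mathcal Df(\bar x)\|,\qquad \|x_k-\bar x\|+\frac{\nu r_k}{a}<\rho.$$
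*Then $\Lambda_k\neq\emptyset$, and every restricted step satisfies*
$$a\|s_k\|\le\nu\delta_k,\qquad r_{k+1}\le r_k-\delta_k+\frac{L+\sigma}{p}\|s_k\|^p. \tag{3.1}$$

*Proof.* We have $\mathcal W_{\bar x}=\mathcal W_{x_k}+g$, where
$$g(u):=E(x_k,\bar x)+(\mathcal Df(\bar x)-\mathcal Df(x_k))(u-\bar x).$$
Take $Q$ from (R2) and put $P:=Q+g$. On $U$ we have $\|g(u)\|\le2L\rho^p$ and $Q(u)\subseteq\mathbb B(0,r_0+2\sigma\rho^p)$. Thus $P(u)\subseteq\mathbb B(0,b)$ by (A3).

The mapping $P$ is Lipschitz with constant $1/\kappa-a$, and
$$\operatorname{gap}(\mathcal W_{\bar x}(x_k),P(x_k))=\operatorname{gap}(G(x_k),Q(x_k))\le\gamma\delta_k.$$
If $\mathcal W_{\bar x}(u)\cap P(u)\ne\emptyset$, then $u-x_k\in\Lambda_k$. Lemma 2.3 therefore gives $d(0,\Lambda_k)\le\gamma\delta_k/a$. This proves the first inequality in (3.1) and shows that $x_{k+1}\in U$. The second follows from (2.1) and (R1). ∎

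### 3.1. Linear Convergence

**Theorem 3.1.** *Assume (A1)–(A4) with $p=1$ and $L=\varepsilon$. Suppose that*
$$\kappa\big(\mu+\varepsilon+\nu(\varepsilon+\sigma)\big)<1. \tag{3.2}$$
*Put*
$$a:=\frac1\kappa-\mu-\varepsilon,\qquad\lambda:=\frac{\nu(\varepsilon+\sigma)}a<1,\qquad K:=\frac{\nu}{a(1-\lambda)},$$
*and let $\|x_0-\bar x\|+Kr_0<\rho$. Then $\Lambda_k\ne\emptyset$ at every iterate reached. Every run converges to a point $x^*\in U$, and*
$$r_{k+1}\le\big(\theta_k+\lambda(1-\theta_k)\big)r_k,\qquad\|x_k-x^*\|\le Kr_k. \tag{3.3}$$
*If $\sum(1-\theta_k)=\infty$, then $x^*$ solves (1.1). If $\sup\theta_k<1$, then $r_k\to0$ Q-linearly and $x_k\to x^*$ R-linearly.*

*Proof.* We show by induction that $r_k\le r_0$ and $\|x_k-\bar x\|+Kr_k<\rho$. Assume both at index $k$. Since $\nu/a\le K$, Lemma 3.1 applies.

Eliminating $\|s_k\|$ from (3.1) gives the first inequality in (3.3). Eliminating $\delta_k$ instead gives
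$$r_k-r_{k+1}\ge\Big(\frac a\nu-\varepsilon-\sigma\Big)\|s_k\|=\frac{\|s_k\|}{K}.$$
This completes the induction and yields $\sum_{j\ge k}\|s_j\|\le Kr_k$. Hence the run converges and (3.3) holds.

Finally, $r_k\le r_0\exp\big(-(1-\lambda)\sum_{j<k}(1-\theta_j)\big)$. Together with (3.3), this gives the remaining assertions. ∎

**Remark 3.1.** The setting of [24, Theorem 3.1] corresponds to $\theta_k=0$, $\gamma=1$ and $\sigma=\varepsilon$. Then (3.2) reads $(2\eta+1)\kappa\varepsilon<1-\kappa\mu$.

The radii used there also satisfy our conditions. In the notation of [24], take $\rho=r_{\bar x}/2\ge2\delta$ and $b=r_{\bar y}-\|\bar y\|\ge4\varepsilon\rho+2\varepsilon\delta$. Starting points near $\bar x$ have $r_0<\varepsilon\delta$, and (1.3) gives $K<1/(2\varepsilon)$.

For the test (1.2), condition (3.2) is $(\eta+1)\kappa\varepsilon<1$. The requirement $\sum(1-\theta_k)=\infty$ cannot be dropped, as $f(x)=x$, $F\equiv\{0\}$ shows.

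**Corollary 3.1.** *Let $\bar x$ solve (1.1), let $\mathcal Df$ be continuous at $\bar x$, and let (A1) and (A4) hold with $p=1$ and some $\rho,b>0$. If $\kappa(\mu+\nu\sigma)<1$, then the conclusions of Theorem 3.1 hold, for some $\varepsilon>0$, whenever $\|x_0-\bar x\|+r_0$ is small enough.*

*Proof.* Choose $\varepsilon>0$ satisfying (3.2). Then decrease $\rho$ until (A2) holds and $2(\varepsilon+\sigma)\rho<b$. ∎

### 3.2. Quadratic Convergence

Let $L=\ell>0$, $c:=1+\sigma/\ell$ and $\tau\in(0,1]$. The polynomial
$$\Pi(h):=1-\nu\Big(2+\frac{c\nu\tau}2\Big)h+\nu^2\tau h^2$$
satisfies $\Pi(0)=1$ and $\Pi(1/(2\nu))=\tau(1-c\nu)/4\le0$. Its smaller root is therefore
$$h^*=\frac{4}{\nu\big(4+c\nu\tau+\sqrt{(4+c\nu\tau)^2-16\tau}\big)}\in\Big(0,\frac1{2\nu}\Big]. \tag{3.4}$$

**Theorem 3.2.** *Assume (A1)–(A4) with $p=2$ and $L=\ell$. Let $\theta_k\ge1-\tau$ for all $k$, which is no restriction if $\tau=1$. Suppose that*
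$$a_0:=\frac1\kappa-\mu-\ell\|x_0-\bar x\|>0,\qquad h:=\frac{\ell r_0}{a_0^2}\le h^*. \tag{3.5}$$
*Put*
$$\chi:=\nu\tau h,\qquad H:=\frac{1/\nu-c\chi/2}{2-\chi},\qquad\Delta:=a_0^2\Big(1-\frac hH\Big),\qquad t^*:=\frac{a_0-\sqrt\Delta}{\ell},$$
*and let $\|x_0-\bar x\|+t^*<\rho$. Then $\Lambda_k\ne\emptyset$ at every iterate reached, and every run has the following properties.*

*(i) It converges to a point $x^*$, and $\sum\|s_k\|\le t^*$. With $\lambda:=c\nu\chi/2<1$,*
$$r_{k+1}\le\big(\theta_k+\lambda(1-\theta_k)\big)r_k,\qquad\|x_k-x^*\|\le\sqrt{r_k/(\ell H)}.$$
*If $\sum(1-\theta_k)=\infty$, then $x^*$ solves (1.1).*

*(ii) If $h<h^*$, then $\Delta>0$ and*
$$r_{k+1}\le\theta_kr_k+\frac{c\ell\nu^2}{2\Delta}r_k^2,\qquad\|x_k-x^*\|\le\frac{r_k}{2H\sqrt\Delta}.$$
*If in addition $\theta_kr_k=O(\|x_k-x^*\|^2)$, then $x_k\to x^*$ Q-quadratically.*

*Proof.* By (3.4), $\chi\le1/2$. Since $c\ge1/\nu$, the function $J(t):=(1/\nu-ct/2)/(2-t)$ is nonincreasing on $[0,1/2]$. Moreover,
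$$H=J(\chi)\le J(0)=\frac1{2\nu},\qquad H-h=\frac{\Pi(h)}{\nu(2-\chi)}\ge0.$$
Thus $H>0$, and hence $\lambda<1$. Also $\Delta\ge0$, with $\Delta>0$ if $h<h^*$.

Define
$$a_k:=a_0-\ell\sum_{j<k}\|s_j\|,\qquad\Delta_k:=a_k^2-\frac{\ell r_k}{H}.$$
The number $\Delta_k$ plays the role of the discriminant of Kantorovich's majorant. We prove by induction that $a_k>0$, $r_k\le r_0$ and $\Delta=\Delta_0\le\dots\le\Delta_k$.

Assume this at index $k$. Since $a_k\le a_0$,
$$\frac{\ell r_k}{a_k^2}=H\Big(1-\frac{\Delta_k}{a_k^2}\Big)\le H\Big(1-\frac{\Delta}{a_0^2}\Big)=h. \tag{3.6}$$
Since $2\nu H\le1$,
$$\frac{\nu r_k}{a_k}\le\frac{r_k}{H(a_k+\sqrt{\Delta_k})}=\frac{a_k-\sqrt{\Delta_k}}{\ell}. \tag{3.7}$$
Adding $\|x_k-x_0\|\le(a_0-a_k)/\ell$ gives $\|x_k-x_0\|+\nu r_k/a_k\le t^*$. In particular $x_k\in U$, and (A2) gives $\|\mathcal Df(x_k)-\mathcal Df(\bar x)\|\le1/\kappa-\mu-a_k$. So Lemma 3.1 applies with $a=a_k$.

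Put $\chi_k:=\ell\|s_k\|/a_k$. By (3.1), (3.6) and $\delta_k\le\tau r_k$, we have $\chi_k\le\chi$. Hence $a_{k+1}=(1-\chi_k)a_k>0$. The second inequality in (3.1) becomes
$$r_k-r_{k+1}\ge\delta_k-\frac{c\chi_k}2\,a_k\|s_k\|.$$
Since $a_k\|s_k\|\le\nu\delta_k$, the right side is at least $(1-\lambda)\delta_k$. For the same reason it is at least
$$a_k\|s_k\|(2-\chi_k)J(\chi_k)\ge Ha_k\|s_k\|(2-\chi_k)=\frac H\ell\,(a_k^2-a_{k+1}^2).$$
The first bound gives the residual estimate in (i). The second gives $\Delta_{k+1}\ge\Delta_k$, which completes the induction.

For $j\ge k$ we now have $a_j\ge\sqrt{\Delta_k}$. Hence $\sum_{j\ge k}\|s_j\|$ is at most the right side of (3.7). This proves convergence and the length bound. The two bounds on $\|x_k-x^*\|$ follow from $a_k\ge\sqrt{\ell r_k/H}$ and $a_k+\sqrt{\Delta_k}\ge2\sqrt\Delta$. If $\sum(1-\theta_k)=\infty$, then $r_k\to0$ as in Theorem 3.1. The residual estimate in (ii) follows from (3.1) and $a_k^2\ge\Delta$.

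Finally, put $e_k:=\|x_k-x^*\|$. Under the last hypothesis of (ii), (3.1) and $\|s_k\|\le e_k+e_{k+1}$ give $e_{k+1}\le C(e_k^2+e_{k+1}^2)$ for some $C$ and all large $k$. Since $e_k\to0$, eventually $e_{k+1}\le2Ce_k^2$. ∎

**Remark 3.2.** Take $x_0=\bar x$. Conditions (3.50) of [24] imply $\ell\delta(9\eta+8)\le2a_0$ and $r_0<\ell\delta^2/2$, and hence $h<2/(9\eta+8)^2$. The corresponding parameters here are $\gamma=\tau=1$ and $\sigma=\ell$, for which $h^*\ge1/(\eta(\eta+2))$. The gain is a factor of at least $40$, because
$$(9\eta+8)^2-80\eta(\eta+2)=(\eta-8)^2.$$
For $\tau=1$, the expression (3.4) agrees with a constant known for majorizing sequences of the exact Newton method under a center-Lipschitz condition; see [3]. Theorem 3.2 shows that it remains valid for inexact restricted steps, and Theorem 3.3 shows that it is optimal for (1.2).

### 3.3. Sharpness of the Criteria

**Theorem 3.3.** *Let $X=\mathbb R^2$ with the maximum norm and $Y=\mathbb R$. Fix $\eta,\gamma\ge1$, $\kappa>0$, $\mu,\sigma\ge0$ and $\theta\in[0,1)$.*

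*(i) Let $\varepsilon>0$ and $a:=1/\kappa-\mu-\varepsilon>0$, and suppose that (3.2) fails. Let $(1-\theta)\gamma(1+\mu/a)\le1+\theta$. Then for every $r_0>0$ there is a problem with $p=1$, $L=\varepsilon$, $r(x_0)=r_0$ and $\|x_0-\bar x\|\le r_0/(2\varepsilon)$ that has an unbounded run with $\inf r_k>0$.*

*(ii) Let $\ell>0$, $\mu=0$, $\tau=1-\theta$ and $(1-\theta)\gamma\le1+\theta$. Then for every $h'>h^*$ there is a problem with $p=2$, $L=\ell$, $x_0=\bar x$ and $\kappa^2\ell r_0\le h'$ on which Algorithm 1.1 can reach a point with $r_k>0$ and $\Lambda_k=\emptyset$.*

*In both cases $f$ is continuously differentiable, and (A1), (A2) and (A4) hold for all $\rho$ and $b$, with $\theta_k\equiv\theta$. If $\gamma=1$ and $\mu=\sigma=0$, then every $\theta$ is allowed and the residual mappings are (1.2).*

*Proof.* Both parts use one construction. Take $\psi\in C^1(\mathbb R)$, numbers $r_k>0$, and points $0=t_0<t_1<\cdots$ that are finite in number or tend to infinity. Assume that the gaps $d_k:=t_{k+1}-t_k$ are nonincreasing. Define
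$$f(\xi,z):=\psi(\xi),\qquad F(\xi,t_k):=\{r_k-\psi(t_k)\},\qquad x_k:=(t_k,t_k),$$
and let $F$ be empty off the lines $z=t_k$.

Then $F$ has closed graph and $G(x_k)=\{r_k\}$. Suppose that $|\psi'|=1/\kappa$ at the first coordinate of $\bar x$. Then $\mathcal W_{\bar x}$ is affine with slope $\pm1/\kappa$ on each line, so (A1) holds globally.

Put $v_k(u):=\max\{r_k-\gamma\delta_k-\mu\|u-x_k\|,\,-\theta r_k\}$. For $u=(\xi,z)$ define
$$\mathcal R_k(u):=\begin{cases}[-\theta r_k,\ v_k(u)],&|z-t_k|<d_k,\\[2pt] \mathbb B\big(0,\ \theta r_k+\frac\sigma p\|u-x_k\|^p\big),&\text{otherwise.}\end{cases}$$
This mapping is admissible with $Q=\{v_k\}$. It equals (1.2) when $\gamma=1$ and $\mu=\sigma=0$.

We claim that $x_{k+1}-x_k$ is a restricted step if
$$r_{k+1}=\theta r_k+\frac\sigma pd_k^p+E(x_k,x_{k+1}), \tag{3.8}$$
$$(|\psi'(t_k)|-\mu)d_k\le\nu\delta_k,\qquad\gamma\delta_k+\mu d_k/\eta\le(1+\theta)r_k. \tag{3.9}$$
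By (2.1) and (3.8), this step belongs to $\Lambda_k$, and its norm is $d_k$. Now let $u=(\xi,t_k)$ with $|\xi-t_k|<d_k/\eta$. By (3.9), the single value of $\mathcal W_{x_k}(u)$ is at least
$$r_k-|\psi'(t_k)|\,|\xi-t_k|>r_k-\gamma\delta_k-\mu|\xi-t_k|=v_k(u),$$
so $u-x_k\notin\Lambda_k$. All other lines have distance at least $d_k$ from $x_k$. Thus $d(0,\Lambda_k)\ge d_k/\eta$, which proves the claim.

(i) Define recursively
$$d_k:=\frac{(1-\theta)r_k}{\varepsilon+\sigma},\qquad r_{k+1}:=r_k-2^{-k-1}\varepsilon d_k.$$
Then $(1-2^{-k-1})r_k\le r_{k+1}\le r_k$. So $r_k$ and $d_k$ decrease to positive limits, and $t_k\to\infty$.

Choose a continuous $\psi'$ with values in $[1/\kappa-\varepsilon,1/\kappa]$ such that
$$\psi'(t_k)=\frac1\kappa-\varepsilon,\qquad\psi'\Big(\frac{d_0}2\Big)=\frac1\kappa,\qquad\int_{t_k}^{t_{k+1}}\big(\psi'(\xi)-\psi'(t_k)\big)\,d\xi=(1-2^{-k-1})\varepsilon d_k.$$
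Take $\bar x:=(d_0/2,0)$. Then (A2) and (3.8) hold. The failure of (3.2) means that $a\le\nu(\varepsilon+\sigma)$, so $ad_k\le\nu\delta_k$. Together with the condition on $\theta$, this gives (3.9). Hence $\{x_k\}$ is the required run.

(ii) Put $T:=1/(\kappa\ell)$, $\psi(\xi):=\frac\ell2\max\{T-\xi,0\}^2$, $\bar x:=0$ and $\chi:=\nu\tau h^*$. For $\zeta>1$ with $\zeta^2h^*\le h'$, define
$$t_k:=\zeta T\big(1-(1-\chi)^k\big),\qquad r_k:=\zeta^2\ell T^2h^*(1-\chi)^{2k}.$$
Then $d_k=\zeta T\chi(1-\chi)^k$ and $\kappa^2\ell r_0=\zeta^2h^*$. Let $N$ be the first index with $t_N\ge T$. Keep only $t_0,\dots,t_N$, and redefine $r_N$ by (3.8). We have $r_N>0$ because $E(x_{N-1},x_N)>0$.

The equation $\Pi(h^*)=0$ is equivalent to $\theta h^*+c\chi^2/2=h^*(1-\chi)^2$. This gives (3.8) for $k\le N-2$. For $k<N$ we have $|\psi'(t_k)|\le\ell T(1-\chi)^k$, and hence
$$|\psi'(t_k)|\,d_k\le\zeta\ell T^2\chi(1-\chi)^{2k}\le\nu\delta_k.$$
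So (3.9) holds and the algorithm can reach $x_N$.

Put $c_j:=r_j-\psi(t_j)$, so that $c_N=r_N>0$. For $j<N$, the equality $c_j=0$ means
$$\zeta\Big(\sqrt{2h^*}\,(1-\chi)^j+1-(1-\chi)^j\Big)=1.$$
By avoiding countably many values of $\zeta$, we may assume that no $c_j$ vanishes.

From $x_N$ on, use the test (1.2). At a point $x=(t_N,t_j)$ we have $\mathcal W_x=F$ and $r(x)=|c_j|>0$. The available steps lead exactly to the lines $z=t_i$ with $|c_i|\le\theta|c_j|$. If such a line exists, the vertical step to the nearest one has least norm and strictly decreases $r$. There are finitely many lines, so after finitely many such steps $\Lambda_k$ is empty. ∎

### 3.4. Convergence without Metric Regularity

We now drop (A1)–(A4). Let $U:=\mathbb B(x_0,\rho)$. Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\omega(t)\to0$ as $t\downarrow0$, and suppose that
$$\|E(x,u)\|\le\Omega(\|u-x\|)\quad\text{for }x,u\in U,\qquad\text{where }\Omega(t):=t\,\omega(t). \tag{3.10}$$
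Such a function exists if $\mathcal Df$ is uniformly continuous on $U$.

The following version of Algorithm 1.1 raises the forcing term by backtracking, an idea used for equations by Eisenstat and Walker [16]. It uses $\omega$ but no regularity data.

**Algorithm 3.1.**

- *Step 1.* Choose $\eta>1$, $\alpha\in(0,1)$ and $x_0$ with $r_0<\infty$, and set $k:=0$.
- *Step 2.* Stop if $r_k=0$.
- *Step 3.* For $j=0,1,\dots$, try $\theta:=2^jr_k/(1+2^jr_k)$ in (1.2). If $\Lambda_k\neq\emptyset$, select any restricted step $s$. Accept as $(\theta_k,s_k)$ the first pair with
$$\Omega(\|s\|)<\alpha\theta(1-\theta)r_k. \tag{3.11}$$
- *Step 4.* Set $x_{k+1}:=x_k+s_k$, increase $k$ by one and return to Step 2.

**Theorem 3.4.** *Let $r$ be lower semicontinuous, let (3.10) hold, and let $G$ be level-regular on $U$ up to $r_0$ with gauge $\varphi$. Put $\beta:=(1-\alpha)/(1+\alpha)$ and $\Psi(t):=\eta\beta^{-2}\varphi(\beta t)$, and suppose that*
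$$\Psi(r_0)<\rho. \tag{3.12}$$
*Then Step 3 of Algorithm 3.1 always ends after finitely many trials. Every run converges to a solution $x^*\in U$ of (1.1), with $r_k\to0$ and*
$$\|x_k-x^*\|\le\sum_{j\ge k}\|s_j\|\le\Psi(r_k). \tag{3.13}$$
*For a run that does not stop, the following rates hold.*

*(i) If $\varphi(t)=\kappa t$, then $r_{k+1}/r_k\to0$.*

*(ii) Let $\varphi(t)=\kappa t^q$ with $q\in(0,1]$, and let $\omega(t)=Lt$. If $q>1/2$, then $r_{k+1}=O(r_k^{2q})$. If $q=1/2$, then $r_k\to0$ Q-linearly. If $q<1/2$, then $r_k=O(k^{-1/(1-2q)})$.*

*Proof.* Consider an iterate $x$ whose residual $r=r(x)$ satisfies
$$0<r\le r_0,\qquad\|x-x_0\|+\Psi(r)<\rho. \tag{3.14}$$
For a trial value $\theta\in(0,1)$, let $\Lambda$ be the corresponding set of steps, and put
$$m:=\alpha\theta(1-\theta)r,\qquad t_\pm:=\theta r\pm m,\qquad D:=\varphi(r)-\varphi(t_-).$$
Note that $0<t_-<t_+<r$, so $D>0$.

*A bound for $D$.* Direct computation gives $\beta t_+\le t_-$ and $r-t_-\le(r-t_+)/\beta$. By concavity, the mean slope of $\varphi$ on $[t_-,r]$ is at most its mean slope on $[\beta t_+,\beta r]$. Therefore
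$$\eta D\le\Psi(r)-\Psi(t_+). \tag{3.15}$$
In particular, $\mathbb B(x,\eta D)\subseteq U$.

*A short feasible step.* We claim that
$$D<D'\le\eta D\ \text{ and }\ \Omega(D')<m\quad\Longrightarrow\quad d(0,\Lambda)<D'. \tag{3.16}$$
Indeed, (2.2) gives $u$ with $r(u)\le t_-$ and $\|u-x\|<D'$. Then $u\in U$. By (2.1) and (3.10), $d(0,\mathcal W_x(u))<t_-+m=\theta r$. Thus $u-x\in\Lambda$.

*Accepted steps are short.* Let a restricted step $s$ satisfy (3.11). If $\|s\|>\eta D$, then (3.16) applies with $D':=\min\{\|s\|/\eta,\eta D\}$. It gives $\eta\,d(0,\Lambda)<\|s\|$, which is impossible.

Hence $\|s\|\le\eta D$ and $x+s\in U$. By (2.1), (3.10) and (3.11), $r(x+s)\le t_+$. Together with (3.15), this gives
$$\|s\|\le\Psi(r)-\Psi(r(x+s)),\qquad r(x+s)\le\min\{2\theta,\ 1-(1-\alpha)(1-\theta)\}\,r. \tag{3.17}$$
So the next iterate either is a solution or again satisfies (3.14).

*Acceptance.* Concavity gives $D\le\varphi(r)(r-t_-)/r\le2(1-\theta)\varphi(r)$. Hence $\Omega(\eta D)<m$ whenever
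$$2\eta\varphi(r)\,\omega\big(2\eta(1-\theta)\varphi(r)\big)<\alpha\theta r. \tag{3.18}$$
In that case (3.16) yields $d(0,\Lambda)\le D$. Restricted steps then exist by Lemma 2.1, and all of them satisfy (3.11). Since (3.18) holds for all $\theta$ near $1$, Step 3 is finite.

*Convergence.* Summing the first inequality in (3.17) gives convergence and (3.13). Suppose that $\inf r_k>0$. Then one trial index $j_0$ satisfies (3.18) for every $k$. So $1-\theta_k\ge1/(1+2^{j_0}r_0)$, and (3.17) forces $r_k\to0$, a contradiction. Thus $r_k\to0$ and $x^*$ is a solution.

*Rates.* The ratio $\theta/(1-\theta)$ starts at $r_k$ and doubles at each trial. Suppose that (3.18) holds whenever this ratio exceeds some number $M_k$. Then
$$\frac{\theta_k}{1-\theta_k}\le\max\{r_k,2M_k\}. \tag{3.19}$$

In case (i), (3.18) holds for $\theta>\zeta_k:=2\eta\kappa\,\omega(2\eta\kappa r_k)/\alpha$, and $\zeta_k\to0$. For large $k$ we may take $M_k=2\zeta_k$. So $\theta_k\to0$, and (3.17) proves (i).

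In case (ii) we may take $M_k=(4\eta^2\kappa^2L/\alpha)\,r_k^{2q-1}$. Since $r_k\le r_0$ and $q\le1$, (3.19) gives $\theta_k/(1-\theta_k)\le Cr_k^{2q-1}$ for a constant $C$. If $q>1/2$, then $r_{k+1}\le2Cr_k^{2q}$.

If $q\le1/2$, put $n:=1-2q$. Then $1-\theta_k\ge r_k^n/(r_0^n+C)$, so $r_{k+1}\le(1-C'r_k^n)r_k$ with $C'>0$. For $n=0$ this is Q-linear convergence. For $n>0$ it implies $r_{k+1}^{-n}\ge r_k^{-n}+nC'$, and hence $r_k=O(k^{-1/n})$. ∎

**Remark 3.3.** Condition (3.12) holds for small $\alpha$ as soon as $\eta\varphi(r_0)<\rho$. The radius $\eta\varphi(r_0)$ cannot be reduced. Indeed, take $f(\xi,z)=\xi/\kappa$ and $F\equiv\{0\}$ with the maximum norm, and start from $\xi_0>0$. The restricted steps $\kappa\delta_k(-1,\eta)$ lead to a limit at distance $\eta\kappa r_0$ from $x_0$.

The proof also covers Algorithm 1.1 with (1.2) and any forcing terms that satisfy (3.18) and $\sum(1-\theta_k)=\infty$. For $\varphi(t)=\kappa t$, every constant forcing term close enough to $1$ qualifies, however large the oscillation of $\mathcal Df$ is. This does not conflict with Theorem 3.3(i), where the modulus of continuity of $\mathcal Df$ is not controlled.

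**Corollary 3.2.** *Let $X$ and $Y$ be Euclidean spaces, let $f$ be continuously differentiable, and let $G$ have a semialgebraic graph. Let $\bar x$ be any solution of (1.1), and let $\omega$ satisfy (3.10) on a neighborhood of $\bar x$. Given $\eta>1$ and $\alpha\in(0,1)$, there is $\hat\delta>0$ such that the following holds. If $\|x_0-\bar x\|+r_0<\hat\delta$, then Algorithm 3.1 is well defined, and every run has finite length and converges to a solution. If $\omega(t)=Lt$, the rates of Theorem 3.4(ii) hold for some $q\in(0,1]$.*

*Proof.* Take $\varphi$ and $\bar r$ from Lemma 2.2(ii). Choose $\rho$ so that (2.2) and (3.10) hold on $\mathbb B(\bar x,2\rho)$. Then choose $\hat\delta\le\min\{\rho,\bar r\}$ with $\Psi(\hat\delta)<\rho$, and apply Theorem 3.4. ∎

## 4. Application and Examples

### 4.1. Application to Variational Inequalities

Let $C\subseteq\mathbb R^n$ be nonempty, closed and convex, with normal cone mapping $N_C$ and projection $P_C$. For a continuously differentiable $f:\mathbb R^n\to\mathbb R^n$, consider
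$$0\in f(x)+N_C(x). \tag{4.1}$$
Put $M(x):=x-P_C(x-f(x))$. If $y\in f(x)+N_C(x)$, then $x=P_C(x-f(x)+y)$. Hence $\|M(x)\|\le r(x)$.

The test $\mathcal R_k\equiv\mathbb B(0,\vartheta_k\|M(x_k)\|)$ used in [24] is therefore of the form (1.2), with $\theta_k\le\vartheta_k$. Under their other hypotheses, Theorem 3.1 and Theorem 3.2 with $\tau=1$ give convergence to a solution for all $\vartheta_k\in[0,1)$ with $\sum(1-\vartheta_k)=\infty$. Since $M$ is locally Lipschitz, the choice $\vartheta_k=\min\{1/2,\|M(x_k)\|\}$ gives Q-quadratic convergence under Theorem 3.2(ii).

Now let $f$ be polynomial and $C$ semialgebraic. Corollary 3.2 then applies at every solution $\bar x$ of (4.1), with no constraint qualification or second-order condition. Given any $x$ near $\bar x$, a suitable starting point is $x_0:=P_C(x-f(x))$. Indeed, as $x\to\bar x$ we have $x_0\to\bar x$ and
$$r(x_0)\le\|x-x_0+f(x_0)-f(x)\|\to0.$$

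### 4.2. Examples

**Example 4.1.** Consider (1.2) with $x_0=\bar x$ and a constant forcing term $\theta$. Table 4.1 lists the threshold (3.4) for $\kappa^2\ell r_0$, which is exact by Theorem 3.3(ii). For $\eta>1$, a looser tolerance enlarges the guaranteed domain of convergence.

*Table 4.1. Thresholds for $\kappa^2\ell r_0$, rounded.*

| $\eta$ | $\theta=0$ | $\theta=0.5$ | $\theta=0.9$ | $2/(9\eta+8)^2$ (Remark 3.2) |
|---|---|---|---|---|
| 1 | 0.500 | 0.500 | 0.500 | 0.0069 |
| 2 | 0.191 | 0.219 | 0.244 | 0.0030 |
| 3 | 0.105 | 0.131 | 0.159 | 0.0016 |

For comparison, the bound of [18] for equations with unrestricted steps is $1/18$ at $\theta=0.5$ and $1/722$ at $\theta=0.9$.

**Example 4.2.** In (4.1), take $C=\mathbb R^2$ and $f(\xi,z)=(\xi^2,\xi^3)$. The solutions form the line $\xi=0$, and $r=\xi^2\sqrt{1+\xi^2}$. Thus even a linear error bound fails at every solution. Off this line, the exact Newton equation requires the first component of the step to equal both $-\xi/2$ and $-\xi/3$, so it has no solution.

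However, $\sqrt r$ has derivative at least $1$ as a function of $|\xi|$. So (2.2) holds globally with $\varphi(t)=\sqrt t$. Given any $x_0$, choose $\rho>\Psi(r_0)$ and a function $\omega(t)=Lt$ that satisfies (3.10) on $\mathbb B(x_0,\rho)$. By Theorem 3.4, every run of Algorithm 3.1 converges R-linearly to a solution.

## 5. Concluding Remarks

The restriction on the step length makes each step proportional to the demanded decrease of the residual. Under metric regularity and admissibility of the residual mappings, this gives the criteria (3.2) and (3.5). For the relative residual test they are sharp and do not deteriorate as the forcing terms approach $1$. With adaptive forcing terms, and under the continuity assumptions of Theorem 3.4, level-regularity suffices.

Two limitations remain. Optimality of $h^*$ is proved only for $\mu=0$ and $(1-\theta)\gamma\le1+\theta$. We have also not studied the cost of computing a restricted step, which may require solving a nonconvex subproblem.
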